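\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Rc}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ew}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\aff}{aff}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title{How high can the expected breakdown point be?\\
{\large ---the role of the ideal distribution in multivariate location and regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
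In a linear model with $p$ covariates, $q$ responses and $n$ observations, the
finite sample breakdown point of an equivariant estimator is at most
$\lfloor (n-p-1)/2\rfloor/n$. We ask how close the \textit{Expected Finite
Sample Breakdown Point} (EFSBP) can come to this classical bound if the ideal
distribution has a Lebesgue density and $p/n\to\alpha$, $q/n\to\gamma$, with
$\alpha+\gamma<1$. Multivariate location is the case $p=0$.

We compute the limit $b(\alpha,\gamma)$ of the maximal EFSBP at elliptical
distributions and show that these are asymptotically least favorable. The
classical bound is asymptotically sharp at \textit{all} distributions iff
$b(\alpha,\gamma)=(1-\alpha)/2$, and at \textit{some} iff
$\alpha+4\gamma\le1$. For $n\ge4(p+q+1)$, it is exactly the supremum of the
EFSBP.

Whenever $b(\alpha,\gamma)<(1-\alpha)/2$, suitable normal mixtures admit a
strictly higher limit than the normal distribution. The best possible breakdown
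behavior then depends on the shape of the ideal distribution, even among smooth
ones.
\end{abstract}

\section{Introduction}

Working with scale-shape models for operational risk, \citet{RH12} met
estimators whose finite sample breakdown point (FSBP) varies with the
configuration of the sample. The worst configurations were too improbable to be
informative, so they averaged the FSBP under the ideal distribution. The
resulting \textit{EFSBP} of their estimators depends on the shape parameter, on
which no group acts. Their benchmark, the group-theoretic upper bound of
\citet{DG05}, does not depend on it. This raises two questions. Is the
group-theoretic bound the right benchmark for the EFSBP? And is dependence on
shape a defect of particular estimators, or is it shared by the best ones?

We answer both questions for multivariate regression, with $p$ covariates, $q$
responses and $d=p+q$, including multivariate location ($p=0$). Here the group
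acts transitively on the parameter of interest, and shape enters only through
the ideal distribution. The classical bound, due to \citet{Do82} for location and
to \citet{Ro84} for regression, is about $(n-p)/(2n)$; see also \citet{Mu13}.
Procedures built on a joint scatter estimator guarantee about $(n-d)/(2n)$, see
\citet{Da87}, \citet{LR91} and \citet{RVVA04}. The gap is substantial if $q$ is
comparable to $n$.

For location, \citet{Ro05} describes the sharpness of the classical bound as a
problem that had then been open for more than twenty years. As he explains,
\citet{Zu03} improves on the scatter bound by at most one observation, while
\citet{Zu04} reaches the classical bound only for a weaker notion in which all
outliers coincide. Upper bounds of size $1/(d+1)$ are known at degenerate samples
\citep[Sec.~5.1]{DG05} and uniformly over distributions with finite variance
\citep{CC23}. They do not apply to typical samples from a given density.

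Let $p/n\to\alpha$ and $q/n\to\gamma$, where $\kappa=\alpha+\gamma<1$, and let
the ideal distributions have Lebesgue densities. We show that at elliptical
distributions, the maximal EFSBP of equivariant estimators tends to
\begin{equation}\label{bdef}
b(\alpha,\gamma)=1-\sup_{L\ge2}\eta_L,\qquad
\eta_L=\min_{t\ge1}\Big\{\frac{(L-1)\alpha+(L-2)\gamma}{2t}+\frac{t+1}{2L}\Big\},
\end{equation}
where $L$ and $t$ are integers, and that no distribution gives less. Suitable
normal mixtures give at least $\min\{(1-\alpha)/2,\,2(1-\kappa)/3\}$. This is
strictly more than $b$ whenever $b$ falls short of the classical value
$(1-\alpha)/2$. If $\alpha+4\gamma>1$, no distribution reaches the classical
value. Together, these results determine when the classical bound is
asymptotically sharp at all, at some, or at no ideal distribution.

Several of our tools come from other areas. The counting argument behind
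\eqref{bdef} is that of the \citet{Jo62} bound for codes. The factor $2/3$ is the
one in the generalized Singleton bound for lists of size two, which generic codes
attain \citep{ST20}. Our upper bound at elliptical distributions uses a second
moment computation for hidden directions, as in \citet{DKS17}, and the transfer
of exponentially rare events between a null and a planted model, as in
\citet{AC08}.

Section~\ref{SecModel} fixes the model. Section~\ref{SecBP} recalls the breakdown
notions and describes the mechanism behind our upper bounds. The estimators are
defined in Section~\ref{SecEst}. The main results are
Theorems~\ref{ThmLow}, \ref{ThmEll}, \ref{ThmMix} and~\ref{ThmAll} and
Corollary~\ref{CorMain} in Section~\ref{SecCalc}. Appendix~\ref{SecProofs}
contains the proofs.

\section{Model Setting}\label{SecModel}

We observe $z=(z_1,\ldots,z_n)$ with $z_i=(x_i,y_i)\in\R^p\times\R^q=\R^d$, where
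$p\ge0$, $q\ge1$ and $n>d$. The parameter is an affine map
$\theta\colon\R^p\to\R^q$, which we identify with its graph, a $p$-dimensional
flat in $\R^d$. For $p=0$ it is a point. We write $z_S=(z_i)_{i\in S}$, and $\Zc$
for the set of samples whose covariates affinely span $\R^p$. For $p=0$, every
sample belongs to $\Zc$.

\paragraph{Equivariance}
Let $Y=\{0\}\times\R^q$, and let $G$ be the group of affine bijections of $\R^d$
whose linear part maps $Y$ onto itself. It is generated by the affine changes of
$x$, the affine changes of $y$, and the addition of linear functions of $x$ to
$y$. For $p=0$ it is the full affine group. Each $g\in G$ maps graphs to graphs,
and $\theta\mapsto g\theta$ is affine.

\begin{Def}
An \textit{equivariant estimator} is a Borel measurable, permutation invariant
map $T$ from $\Zc$ to the parameter space such that
$T(gz_1,\ldots,gz_n)=gT(z)$ for all $g\in G$.
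\end{Def}

\paragraph{Ideal distributions}
In the ideal model, the $z_i$ are i.i.d.\ with law $P$. \textit{Throughout, $P$
has a Lebesgue density on $\R^d$.} We call $P$ \textit{elliptical} if it is an
affine image of a rotation invariant law $P_0$. Composing with a rotation, we may
then assume $P=gP_0$ with $g\in G$. The radial law is unrestricted otherwise, and
no moments are needed.

\paragraph{Asymptotic regime}
In asymptotic statements, $p$, $q$ and $P=P_n$ depend on $n$, and
\begin{equation}\label{regime}
p/n\to\alpha,\qquad q/n\to\gamma,\qquad \kappa:=\alpha+\gamma<1 .
\end{equation}

\section{Global Robustness: the Maximal EFSBP}\label{SecBP}

\begin{Def}
Let $N(T,z)$ be the largest $m\le n$ such that $T$ is bounded on the samples in
$\Zc$ which differ from $z$ in at most $m$ observations. The \textit{FSBP}, the
\textit{EFSBP} \citep{RH12}, and the \textit{maximal EFSBP} are
\[
\ve_n^\ast(T;z)=N(T,z)/n,\qquad
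\bar\ve_n^\ast(T;P)=\Ew_P\ve_n^\ast(T;z),\qquad
V_n(P)=\sup_T\bar\ve_n^\ast(T;P),
\]
with the supremum taken over all equivariant estimators.
\end{Def}

As in \citet{RH12}, this FSBP is $1/n$ below the one of \citet{DH83}. We call a
tuple of at most $n$ points \textit{safe} if $T$ is bounded on the samples in
$\Zc$ that contain it. Thus $N(T,z)\ge m$ iff $z_S$ is safe whenever
$|S|\ge n-m$. The unsafe tuples form an analytic set, so $N$ is universally
measurable. Safety and $N$ are $G$-invariant.

\paragraph{Breakdown and the classical bound}
Let $\varphi\ne0$ be an affine function vanishing at $x_1,\ldots,x_p$, and let
$g_t(x,y)=(x,y+t\varphi(x)y_0)$ with $y_0\neq0$. Applying $g_t$ to
$m=\lceil(n-p)/2\rceil$ of the other observations gives a sample $z^t$. Both
$z^t$ and $g_{-t}z^t$ differ from $z$ in at most $m$ places, and their estimates
differ by $t\varphi y_0$. This is the well-known proof of
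\begin{equation}\label{classical}
N(T,z)\le\lfloor(n-p-1)/2\rfloor\qquad\text{for all } z\in\Zc .
\end{equation}

\paragraph{Breakdown and concentration}
Changing one observation changes $N$ by at most one. The inequality of
\citet{Mc89} hence gives
\begin{equation}\label{mcd}
\Pr\big(\ve_n^\ast\le\bar\ve_n^\ast-\ve\big)\le\exp(-2n\ve^2),\qquad\ve>0 .
\end{equation}

\paragraph{Breakdown and hyperplanes}
The proof of \eqref{classical} offers two explanations for one contaminated
sample. We use more than two, arranged on hyperplanes without a common point. The
simplex examples of \citet{DG05} and \citet{CC23} rest on related geometry.

\begin{Lem}\label{LemObs}
Let $Y^\ast\subset\R^{d+1}$ be a subspace of dimension $q+1$, and let
$f_1,\ldots,f_L$ be affine functions on $\R^{d+1}$ with gradients $v_l$ and zero
sets $H_l$. Assume that
\begin{itemize}
\item[(i)] no $v_l$ is orthogonal to $Y^\ast$, but some unit vector in $Y^\ast$
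is orthogonal to all $v_l$;
\item[(ii)] $\sum_lf_l$ is a nonzero constant on some translate of $Y^\ast$.
\end{itemize}
Let $O_l\colon H_l\to\R^d$ be affine bijections whose linear parts map
$Y^\ast\cap v_l^\perp$ onto $Y$. Let $w_1,\ldots,w_n\in\R^{d+1}$ and index sets
$S_l$ satisfy $w_i\in H_l$ for $i\in S_l$, and let the covariates of
$(O_1w_i)_{i\in S_1}$ affinely span $\R^p$. Then, for each equivariant $T$, at
least one of the $L$ tuples $(O_lw_i)_{i\in S_l}$ is unsafe.
\end{Lem}

\begin{Rem}
Taking expectations makes a difference. Let $p=0$, $d\ge2$, $n\ge3d$, let
$f_1,f_2$ be two coordinate functions, and $f_3=1-f_1-f_2$. Put $d$ generic
points on each $H_j\cap H_l$, and spread $n-3d$ further generic points evenly
over the three hyperplanes. Each $H_l$ then carries at least
$d+\lfloor n/3\rfloor$ points in general position. So each $T$ has
$N(T,z)<n-d-\lfloor n/3\rfloor$ at some sample in general position. For
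$n=4(d+1)$, this is an FSBP of at most $5/12+o(1)$, whereas $V_n(P)\to1/2$ by
Theorem~\ref{ThmLow}.
\end{Rem}

\section{Subset Estimators}\label{SecEst}

Fix a subset size $h$ with
\begin{equation}\label{hcond}
d+1\le h\le n,\qquad 2h-n\ge p+1 ,
\end{equation}
and put $\hat z_i=(1,z_i)$, $\hat x_i=(1,x_i)$. If $|S|=h$ and $z_S$ affinely
spans $\R^d$, then
\[
\|\zeta\|_S=\min\Big\{|a|\colon\ \zeta=\sum_{i\in S}a_i\hat z_i\Big\},\qquad
\|\xi\|_S=\min\Big\{|a|\colon\ \xi=\sum_{i\in S}a_i\hat x_i\Big\}
\]
are Euclidean norms on $\R^{d+1}$ and $\R^{p+1}$. Let $D_S(\theta)$ be the
Hilbert--Schmidt norm, with respect to these norms, of the linear map which sends
$(1,x)$ to $(1,x,\theta(x))$. Then $D_S^2$ is a strictly convex quadratic
function of $\theta$. It is unchanged if the same $g\in G$ is applied to $z$ and
$\theta$. For $p=0$, $D_S^2(\theta)-1$ is the squared Mahalanobis distance of
$\theta$ with respect to the mean and covariance of $z_S$.

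\begin{Def}
Let $\Ac$ be a Borel set of affinely spanning $h$-tuples which is invariant under
$G$ and under permutations. Call $S$ \textit{admissible} if $z_S\in\Ac$. The
\textit{subset estimator} $T_\Ac(z)$ minimizes
$\sum_{S\text{ admissible}}D_S^2(\theta)$. If no $S$ is admissible, it is the
least squares estimator.
\end{Def}

This estimator is equivariant. For location, it is the precision-weighted average
of the means of all admissible subsets.

\paragraph{Choice of the admissible subsets}
For $C\ge1$, we call an affinely spanning $h$-tuple $z_S$ \textit{$C$-regular} if
the following two conditions hold.
\begin{itemize}
\item[(R1)] $|a|\le C\|\sum a_i\hat z_i\|_S$ for all $a\in\R^S$ with at most
$d+1$ nonzero entries, and $|a|\le C\|\sum a_i\hat x_i\|_S$ for all $a\in\R^S$
with at most $p+1$ nonzero entries.
\item[(R2)] For each family, possibly empty, of sets $B_l\subset S$ with
$|B_l|\le d$ and $\sum_l(d+1-|B_l|)\le q$, there is a $\theta$ with
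$D_S(\theta)\le C$ whose graph lies in every affine hull $\aff(z_{B_l})$.
\end{itemize}
These conditions are semialgebraic and invariant under $G$ and permutations.

\begin{Lem}\label{LemEst}
Assume \eqref{hcond}.
\begin{itemize}
\item[(a)] Lebesgue almost every $h$-tuple is $C$-regular for all large $C$.
\item[(b)] If $z_S$ and $z_{S'}$ are $C$-regular and the graph of $\theta$ lies
in $\aff(z_{S\cap S'})$, then $D_{S'}(\theta)\le C^2D_S(\theta)$. If
$|S\cap S'|>d$, this holds for all $\theta$.
\item[(c)] Suppose there is a $K<\infty$ such that for every sample, some
$\theta$ satisfies $D_S(\theta)\le K$ for all admissible $S$. Then
$N(T_\Ac,z)\ge n-h$ whenever all $h$-subsets of $z$ are admissible.
\end{itemize}
\end{Lem}

\section{Calculation of the Maximal EFSBP}\label{SecCalc}

\subsection{Least Favorable Distributions}

We first collect some properties of the function in \eqref{bdef}.

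\begin{Lem}\label{Lemb}
Let $\alpha,\gamma\ge0$ and $\kappa=\alpha+\gamma\le1$.
\begin{itemize}
\item[(a)] $b$ is continuous, and
$(1-\kappa)/2\le b\le\min\{(1-\alpha)/2,\,1-\sqrt\kappa\}$. The first inequality
is strict if $\gamma>0$ and $\kappa<1$.
\item[(b)] $b=(1-\alpha)/2$ if $\kappa\le1/4$ or $\gamma=0$.
\item[(c)] $b=1-\sqrt\kappa$ if $\kappa>0$ and $\alpha\le2\kappa-\sqrt\kappa$.
\item[(d)] If $1-2/L<\alpha<1-2/(L+1)$ for an integer $L\ge2$, then for all small
$\gamma$,
\[
b=\frac{1-\alpha}2-\frac{L-2}{2(L-1)}\,\gamma .
\]
\end{itemize}
\end{Lem}

So $b$ has a square root part and infinitely many linear parts. For location,
$b(0,\gamma)=\min\{1/2,\,1-\sqrt\gamma\}$.

\begin{Thm}[Lower bound at all distributions]\label{ThmLow}
For every $P$ with a Lebesgue density,
\[
V_n(P)\ge\frac1n\Big\lfloor n\,b\Big(\frac{p+1}n,\frac qn\Big)\Big\rfloor .
\]
In particular, $V_n(P)=\lfloor(n-p-1)/2\rfloor/n$ if $n\ge4(d+1)$.
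\end{Thm}

The bound is approached, as $C\to\infty$, by the subset estimators based on the
$C$-regular tuples. This family does not depend on $P$.

\begin{Thm}[Elliptical distributions]\label{ThmEll}
Under \eqref{regime}, $V_n(P_n)\to b(\alpha,\gamma)$ for every sequence of
elliptical distributions $P_n$ with Lebesgue densities.
\end{Thm}

For the upper bound, we place random points on the hyperplanes of
Lemma~\ref{LemObs}. Seen from within one hyperplane, they satisfy linear
constraints in a few directions. The next lemma says when a random rotation hides
these constraints. For $p>0$, only the rotations in $G$ are available. This
partial invariance has the same effect as $q$ additional constraints in one
direction, which is the term $q'ee^\top$ below.

\begin{Lem}\label{LemHide}
Let $V=\R^\ell$, let $e\in V$ be a unit vector, and let $Y'\subset\R^d$ be a
subspace of dimension $q'\ge0$. Let $F_1,\ldots,F_h\subset V$ be subspaces with
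orthogonal projections $\Pi_i$, and let $b_i\in F_i$. Assume
\begin{equation}\label{frame}
\sum_i\Pi_i+q'ee^\top\preceq(d-2\ell-3)\,I,\qquad\sum_i|b_i|^2\le\frac1{2d}.
\end{equation}
Draw a linear isometry $\Theta\colon V\to\R^d$ by taking $\Theta e$ uniform on
the unit sphere of $Y'^\perp$, and then $\Theta$ uniform given $\Theta e$. Given
$\Theta$, draw independent $u_i$, uniform on
$\{u\in\R^d\colon|u|=1,\ \Pi_i\Theta^\top u=b_i\}$. Let $Q$ be the law of
$(u_1,\ldots,u_h)$, and $\sigma$ the uniform law on the unit sphere. Then, for
all $\sigma^{\otimes h}$-measurable sets $B$,
\[
Q(B)^2\le2d^{\ell^2}\sigma^{\otimes h}(B).
\]
\end{Lem}

\subsection{More Favorable Distributions}

By a \textit{normal mixture} we mean a law
$\nu^{-1}\sum_{k=1}^\nu\mathcal N(\mu_k,\tau^2I_d)$ with $\tau>0$.

\begin{Thm}[Normal mixtures]\label{ThmMix}
For all $n$, $p$, $q$ with $n>d$,
\[
\sup_{P\text{ normal mixture}}V_n(P)\ge\frac1n\min\Big\{
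\Big\lfloor\frac{n-p-1}2\Big\rfloor,\
\Big\lfloor\frac{2(n-d)}3\Big\rfloor-3\Big\}.
\]
In particular, this supremum equals $\lfloor(n-p-1)/2\rfloor/n$ if
$n\ge p+4q+15$.
\end{Thm}

The reason is a rigidity property of generic centers $\mu_k$: three heavily
overlapping affine copies of subsets of the centers cannot degenerate relative to
each other. A contaminated sample may contain several images of one center, and
one observation may represent different centers in different copies. We therefore
need rigidity under arbitrary labelings.

\begin{Lem}\label{LemRigid}
For Lebesgue almost all $(\mu_1,\ldots,\mu_\nu)\in(\R^d)^\nu$ the following
holds. Let $S_1,S_2,S_3$ be finite sets whose pairwise intersections have at most
$d$ elements, and assume
\[
s:=|S_1|+|S_2|+|S_3|-|S_1\cup S_2\cup S_3|\ge2d+9 .
\]
Let $\phi_j\colon S_j\to\{1,\ldots,\nu\}$ be injective. Let $W$ be the space of
triples $(f_1,f_2,f_3)$ of affine functions on $\R^d$ with
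\begin{equation}\label{glue}
f_j(\mu_{\phi_j(i)})=f_l(\mu_{\phi_l(i)})\qquad\text{for all } j,l
\text{ and } i\in S_j\cap S_l .
\end{equation}
If $\dim W\ge d+1$, then each of the three maps $(f_1,f_2,f_3)\mapsto f_j$ is
injective on $W$.
\end{Lem}

\subsection{An Upper Bound at All Distributions}

The sample size $p+4q$ in Theorem~\ref{ThmMix} is correct up to an additive
constant.

\begin{Thm}[Upper bound at almost every sample]\label{ThmAll}
Let $k\ge3$ be an integer with the parity of $n-p$ such that $n+3k\le p+4q$. Then
every equivariant estimator satisfies
\[
N(T,z)\le\frac{n-p-k}2+\Big\lceil\frac k4\Big\rceil-1
\qquad\text{for Lebesgue almost all } z .
\]
In particular, if $n\le p+4q-11$, then $nV_n(P)\le\lfloor(n-p-1)/2\rfloor-1$ for
every $P$ with a Lebesgue density.
\end{Thm}

\begin{Cor}\label{CorMain}
Assume \eqref{regime}, and let $(P_n)$ range over the sequences of distributions
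with Lebesgue densities.
\begin{itemize}
\item[(a)] $V_n(P_n)\to(1-\alpha)/2$ for all sequences iff
$b(\alpha,\gamma)=(1-\alpha)/2$.
\item[(b)] $V_n(P_n)\to(1-\alpha)/2$ for some sequence iff $\alpha+4\gamma\le1$.
Otherwise, for all sequences,
\[
\limsup_nV_n(P_n)\le\frac{1-\alpha}2-\frac{\alpha+4\gamma-1}{12}.
\]
\item[(c)] If $b(\alpha,\gamma)<(1-\alpha)/2$, there are normal mixtures $P_n$
with $\liminf_nV_n(P_n)>b(\alpha,\gamma)$. Hence the maximal EFSBP is
asymptotically distribution-free iff $b(\alpha,\gamma)=(1-\alpha)/2$.
\end{itemize}
\end{Cor}

\subsection{Illustration: Dependence on the Ideal Distribution}

For location, the thresholds in (a) and (b) coincide. Whatever the density, the
classical bound is the supremum of the EFSBP for $n\ge4d+4$, and it is not for
$n\le4d-11$. For $1/4<\gamma<1$, the size of the deficit depends on the
distribution.

With covariates, the thresholds can separate. In the last two rows of
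Table~\ref{Tab}, the classical bound is asymptotically sharp at some smooth
distributions, but not at the normal one.

\begin{table}[ht]
\centering
\begin{tabular}{cc|cccc}
\hline
$\alpha$&$\gamma$&scatter bound&elliptical&best mixtures&classical bound\\
&&$(1-\kappa)/2$&$b(\alpha,\gamma)$&&$(1-\alpha)/2$\\
\hline
$0$&$0.25$&$37.5$&$50.0$&$50.0$&$50.0$\\
$0$&$0.36$&$32.0$&$40.0$&$\ge42.6$&$50.0$\\
$0$&$0.64$&$18.0$&$20.0$&$\ge24.0$&$50.0$\\
$0.1$&$0.1$&$40.0$&$45.0$&$45.0$&$45.0$\\
$0.1$&$0.4$&$25.0$&$29.3$&$\ge33.3$&$45.0$\\
$0.4$&$0.1$&$25.0$&$27.5$&$30.0$&$30.0$\\
$0.5$&$0.1$&$20.0$&$21.7$&$25.0$&$25.0$\\
\hline
\end{tabular}
\caption{\label{Tab}Asymptotic maximal EFSBP in \%, compared with the maximal
breakdown point of joint scatter estimators and with the classical bound}
\end{table}

\section*{Conclusion}

For ideal distributions with a density, the classical bound is the right
benchmark for the EFSBP once $n\ge4(d+1)$. In higher dimensions, equivariance
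alone need not determine the best EFSBP. Elliptical distributions are
asymptotically least favorable, and whenever they miss the classical bound in the
limit, other smooth distributions do strictly better.

Our estimators serve to identify the optimum. They enumerate all $h$-subsets, and
we give no useful bound on their bias. By \citet[Thm.~1]{Ro05}, a location
estimator which beats the scatter bound must, at some samples, approach the
boundary of the convex hull of the data or leave it. The mixtures in
Theorem~\ref{ThmMix} depend on $n$, and the estimator uses their centers up to an
affine map. For $\alpha+4\gamma>1$, the value at the most favorable distributions
is only bracketed by Theorems~\ref{ThmMix} and~\ref{ThmAll}, and remains open.

\appendix
\section{Proofs}\label{SecProofs}

\begin{proof}[Proof of Lemma~\ref{LemObs}]
After a translation, (ii) holds on $Y^\ast$ itself. Let $e$ be the unit vector
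from (i), and choose $a\in Y^\ast\cap e^\perp$ with $\ip{v_l}a\ne0$ for all $l$.
Identify $e^\perp$ linearly with $\R^d$ so that $Y^\ast\cap e^\perp$ becomes $Y$.
For $\delta>0$, let
\[
\pi_\delta(w)=w-\ip we(e+\delta a)\in e^\perp .
\]
The kernel of $\pi_\delta$ lies in $Y^\ast$ and is not parallel to $H_l$. Hence
$\pi_\delta$ maps $H_l$ bijectively onto $\R^d$, and
$g_l=\pi_\delta\circ O_l^{-1}$ belongs to $G$. The sample $z=(\pi_\delta w_i)_i$
lies in $\Zc$, and $g_l^{-1}z$ contains the tuple $(O_lw_i)_{i\in S_l}$.

Suppose all these tuples are safe. Then $g_l^{-1}T(z)=T(g_l^{-1}z)$ stays bounded
as $\delta\to0$. Let $z^\ast$ be the point where the graph of $T(z)$ meets $Y$,
and let $w_l^\ast\in H_l\cap Y^\ast$ be its preimage under $\pi_\delta$. The
point $O_lw_l^\ast=g_l^{-1}z^\ast$ lies on the graph of $g_l^{-1}T(z)$. It also
lies in $O_l(H_l\cap Y^\ast)$, a translate of $Y$ which does not depend on
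$\delta$. So $w_l^\ast$ stays bounded, and
\[
f_l(z^\ast)=-\delta\ip{w_l^\ast}e\ip{v_l}a\to0\qquad\text{for each } l .
\]
As $z^\ast\in Y^\ast$, this contradicts (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemEst}]
(a) Condition (R1) holds for large $C$ if the $z_i$ and the $x_i$ are in general
position. For (R2), fix one of the finitely many families $(B_l)$. The space
$U=\bigcap_l\lin(\hat z_i\colon i\in B_l)$ then has dimension at least
$d+1-q=p+1$. It suffices to show that $U$ projects onto the first $p+1$
coordinates, since a linear right inverse of this projection defines $\theta$.
Generate $\hat z_i$ by dividing independent standard normal vectors in
$\R^{d+1}$ by their first coordinates. The division does not change $U$, so the
law of $U$ is rotation invariant, and the projection is onto almost surely. These
$z_i$ have a strictly positive density, so the claim holds Lebesgue almost
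everywhere.

(b) Each $\zeta\in\lin(\hat z_i\colon i\in S\cap S')$ is a combination
$\sum a_i\hat z_i$ of at most $d+1$ of these vectors. Thus
$\|\zeta\|_{S'}\le|a|\le C\|\zeta\|_S$. Since $|S\cap S'|\ge p+1$, (R1) shows
that the $\hat x_i$, $i\in S\cap S'$, span $\R^{p+1}$. In the same way,
$\|\xi\|_S\le C\|\xi\|_{S'}$ for all $\xi$. These two inequalities give the
claim. If $|S\cap S'|>d$, then $\aff(z_{S\cap S'})=\R^d$ by (R1).

(c) If $z'$ agrees with $z$ on an $h$-set $S$, then $S$ is admissible for $z'$,
so $D_S^2(T_\Ac(z'))\le\binom nhK^2$. The function $D_S$ depends only on $z_S$
and has bounded sublevel sets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lemb}]
Put $c_L=\alpha+(L-2)\kappa$ and $\psi_L(t)=c_L/(2t)+(t+1)/(2L)$, so that
$\eta_L=\min_t\psi_L(t)$. The AM--GM inequality and the choice
$t=\max\{1,\lceil\sqrt{Lc_L}\,\rceil\}$ give
$\sqrt{c_L/L}\le\eta_L\le\sqrt{c_L/L}+1/L$. Thus the continuous functions
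$\eta_L$ converge uniformly to $\sqrt\kappa$, and $b$ is continuous. Moreover,
$\eta_2=(1+\alpha)/2$ and
\[
\eta_L\le\psi_L(L-1)=\frac{1+\alpha}2+\frac{L-2}{2(L-1)}\gamma .
\]
As $\sqrt\kappa<(1+\kappa)/2$ for $\kappa<1$, this proves (a), and (b) for
$\gamma=0$.

For $\eta\ge1/2$ and $t=\lfloor L\eta\rfloor\ge1$, we have
$L\eta(L\eta-1)\le2tL\eta-t(t+1)$. Hence $c_L\le L\eta^2-\eta$ implies
$\eta_L\le\eta$. With $\eta=\sqrt\kappa$, this gives (c), whose assumptions force
$\kappa\ge1/4$. With $\eta=(1+\alpha)/2$, the condition reads
$\alpha(1-\eta)\le(L-2)(\eta^2-\kappa)$. For $L\ge3$ and $\kappa\le1/4$, the left
side is at most $\alpha/2$ and the right side is at least $\alpha/2$. This gives
(b).

For (d), first let $\gamma=0$. Each $\psi_K$ is convex, $\psi_K(K)>\psi_K(K-1)$,
and for $K\ge3$, $\psi_K(K-2)-\psi_K(K-1)$ has the sign of $\alpha-1+2/K$. So
$t=K-1$ is the unique minimizer for $K\le L$. For $K>L$ we get
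$\eta_K<(1+\alpha)/2$, and as $\eta_K\to\sqrt\alpha$, also
$\sup_{K>L}\eta_K<(1+\alpha)/2$. Both facts persist for small $\gamma$, and then
$\sup_K\eta_K=\psi_L(L-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmLow}]
Evaluate $b$ and $\eta_L$ at $((p+1)/n,q/n)$, and let $h=n-\lfloor nb\rfloor$.
Then $h\ge n\eta_L$ for all $L$, and \eqref{hcond} holds by Lemma~\ref{Lemb}(a).
Let $\Ac$ consist of the $C$-regular tuples. We verify the assumption of
Lemma~\ref{LemEst}(c) with $K=C^5$.

Given a sample with an admissible set, choose a maximal family $S_1,\ldots,S_L$
of admissible sets whose pairwise intersections have at most $d$ elements. We
claim that for some $j$,
\begin{equation}\label{rowsum}
\sum_{l\ne j}\big(d+1-|S_j\cap S_l|\big)\le q .
\end{equation}
This is trivial for $L=1$. For $L\ge2$, let $t$ attain the minimum in $\eta_L$,
and let $t_i$ be the number of sets containing $i$. From
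$(t_i-t)(t_i-t-1)\ge0$ and $\sum_it_i=Lh$, we get
\[
\frac1L\sum_j\sum_{l\ne j}|S_j\cap S_l|=\frac1L\sum_it_i(t_i-1)
\ge2th-\frac{nt(t+1)}L\ge(L-1)(p+1)+(L-2)q .
\]
The right side equals $(L-1)(d+1)-q$, so \eqref{rowsum} holds on average over
$j$.

Apply (R2) to $S_j$ and the sets $S_j\cap S_l$, $l\neq j$. This gives a $\theta$
with $D_{S_j}(\theta)\le C$, and $D_{S_l}(\theta)\le C^3$ for all $l$ by
Lemma~\ref{LemEst}(b). By maximality, every other admissible $S$ shares more than
$d$ indices with some $S_l$, so $D_S(\theta)\le C^5$.

By Lemma~\ref{LemEst}(a) and (c), $\Pr(N(T_\Ac,z)\ge n-h)\to1$ as $C\to\infty$.
The last assertion follows from Lemma~\ref{Lemb}(b) and \eqref{classical}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemHide}]
Put $\beta=d-2\ell-3$, so that $\beta\ge q'$ by \eqref{frame}. Let $\Theta'$ be
an independent copy of $\Theta$. We use the same letter for a subspace
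$F\subset V$ and for a matrix whose columns form an orthonormal basis of it. Let
$\Delta(F)$ be the Gram determinant of the columns of $(\Theta F,\Theta'F)$, with
$\Delta(\{0\})=1$.

\textit{Step 1: a negative moment.} Extend $e=e_1$ to an orthonormal basis of
$V$, and consider the list
$\Theta e_1,\Theta'e_1,\ldots,\Theta e_\ell,\Theta'e_\ell$. Let $B_k$ be the
squared distance of its $(k+1)$-st vector from the span of the first $k$. Then
$\Delta(\R e)=B_1$ and $\Delta(V)=B_1\cdots B_{2\ell-1}$. Given the preceding
vectors,
\[
B_1\sim{\rm Beta}\Big(\frac{d-q'-1}2,\frac12\Big),\qquad
B_k\sim{\rm Beta}\Big(\frac{d-k}2,\frac{\lceil k/2\rceil}2\Big)\quad(k\ge2),
\]
so the $B_k$ are independent and positive. For $B\sim{\rm Beta}(a,c)$ and
$a-s\ge2$,
\[
\Ew B^{-s}=\frac{\Gamma(a-s)}{\Gamma(a-s+c)}\,\frac{\Gamma(a+c)}{\Gamma(a)}
\le(a+c)^c .
\]
We use this with $s=(\beta-q')/2$ for $k=1$, and with $s=\beta/2$ for $k\ge2$.
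Each factor is at most $d^{\ell/2}$, so
\begin{equation}\label{step1}
\Ew\big[\Delta(\R e)^{q'/2}\Delta(V)^{-\beta/2}\big]\le d^{\ell^2}.
\end{equation}

\textit{Step 2: a determinant inequality.} This is the Gaussian case of the
geometric Brascamp--Lieb inequality \citep[see][]{BCCT08}. Let
$R=\Theta^\top\Theta'$ and $M=I-RR^\top$. Then $\det M=\Delta(V)$ and
$0\prec M\preceq I$. For each $F$,
\[
\Delta(F)=\det(I-F^\top RFF^\top R^\top F)\ge\det(F^\top MF)
\ge\exp\tr(FF^\top\log M).
\]
The last step is Jensen's inequality, applied in a basis of $F$ which
diagonalizes $F^\top MF$. As $\log M\preceq0$, \eqref{frame} yields
\begin{equation}\label{step2}
\Delta(\R e)^{q'}\prod_i\Delta(F_i)\ge\Delta(V)^\beta .
\end{equation}

\textit{Step 3: the second moment.} Let
$E_i(\Theta)=\{u\colon|\Pi_i\Theta^\top u-b_i|\le\ve\}$, and let $Q_\ve$ have the
$\sigma^{\otimes h}$-density
$\Ew\prod_i{\bf 1}\{u_i\in E_i(\Theta)\}/\sigma(E_i(\Theta))$. Under $\sigma$,
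the projection of $u$ onto a subspace of dimension $f<d$ has density
\[
k_f(1-|y|^2)^{(d-f-2)/2}\quad(|y|<1),\qquad
k_f=\frac{\Gamma(d/2)}{\pi^{f/2}\,\Gamma((d-f)/2)} .
\]
Let $f=\dim F_i$. As $d\ge2f+2$, the joint density of
$(F_i^\top\Theta^\top u,F_i^\top\Theta'^\top u)$ is at most
$k_{2f}\Delta(F_i)^{-1/2}$. By log-convexity of $\Gamma$, $k_{2f}\le k_f^2$.
Hence, for small $\ve$,
\[
\frac{\sigma(E_i(\Theta)\cap E_i(\Theta'))}
{\sigma(E_i(\Theta))\,\sigma(E_i(\Theta'))}
\le\Delta(F_i)^{-1/2}\big(1-(|b_i|+\ve)^2\big)^{-d}.
\]
We multiply over $i$ and take expectations. Since
$\prod_i(1-|b_i|^2)^{d}\ge1/2$, \eqref{step1} and \eqref{step2} give
\[
\limsup_{\ve\to0}\big\|dQ_\ve/d\sigma^{\otimes h}\big\|_{L_2}^2\le2d^{\ell^2}.
\]
Given $\Theta$, $Q_\ve$ is a mixture of the laws in the statement, with $b_i$
replaced by points within distance $\ve$ of $b_i$. So $Q_\ve\to Q$ weakly. Thus
$Q$ has a density with squared $L_2$-norm at most $2d^{\ell^2}$, and the claim
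follows by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmEll}]
The lower bound follows from Theorem~\ref{ThmLow} and the continuity of $b$. If
$b=(1-\alpha)/2$, the upper bound is \eqref{classical}. Otherwise $\gamma>0$, and
$1-b$ exceeds both $(1+\alpha)/2$ and $\kappa$, by Lemma~\ref{Lemb}. It then
suffices to prove $\limsup V_n(P_n)\le1-\eta$ for fixed $L\ge3$ and $\eta$ with
\[
\max\{\kappa,(1+\alpha)/2\}<\eta<\eta_L .
\]
By $G$-invariance, we may take $P_n$ rotation invariant. Let $n$ be large.

\textit{Step 1: index sets.} Let $t=\lfloor L\eta\rfloor\in\{1,\ldots,L-1\}$. Let
$A\subset\{1,\ldots,L\}$ be a random set with permutation invariant law,
$|A|\in\{t,t+1\}$, and $\Ew|A|=L\eta$. From $\eta<\eta_L$ we get
\begin{equation}\label{trace}
\frac1L\Ew\big[|A|(|A|-1)\big]=2t\eta-\frac{t(t+1)}L<\alpha+(L-2)\kappa .
\end{equation}
If $t=L-1$, this gives
$\Pr(|A|=L)=L\eta-L+1<\alpha-(L-2)(\eta-\kappa)<\alpha$. So $|A|\le L-1$ if
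$\alpha=0$, and $\Pr(|A|=L)<\alpha$ if $\alpha>0$. Choose deterministic sets
$A_1,\ldots,A_n$ in the support of $A$ whose empirical law converges to the law
of $A$. Put $S_l=\{i\colon l\in A_i\}$, so that $|S_l|/n\to\eta$.

\textit{Step 2: normal vectors.} Let $v_1,\ldots,v_L\in\R^{d+1}$ have inner
products $\ip{v_j}{v_l}=\delta_{jl}+\tau$, and put $v_0=\sum_lv_l$. If
$\alpha=0$, take $\tau=-1/L$; then $v_0=0$, and any $L-1$ of the vectors are
linearly independent. If $\alpha>0$, we choose $\tau>-1/L$ below, and all $L$ are
independent.

Fix $j$. Let $V$ and $F_A$, for $A\ni j$, be the projections of
$\lin(v_1,\ldots,v_L)$ and of $\lin(v_l\colon l\in A)$ onto $v_j^\perp$. Then
$\dim F_A=|A|-1$. With $\Pi_A$ the projection onto $F_A$, we have on $V$
\[
\frac1n\sum_{i\in S_j}\Pi_{A_i}\to\Sigma:=\Ew\big[{\bf 1}\{j\in A\}\Pi_A\big],
\]
and $\tr\Sigma$ is the left side of \eqref{trace}. The permutations of the
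indices $l\ne j$ act isometrically on $V$ and commute with $\Sigma$.

If $\alpha=0$, then $V$ is the irreducible standard representation of dimension
$L-2$. So $\Sigma$ is scalar, and $\Sigma\prec\kappa I$ by \eqref{trace}. In this
case, put $Y'=\{0\}$ and let $e\in V$ be any unit vector.

If $\alpha>0$, put $Y'=Y$, and let $e$ be the normalized projection of $v_0$ onto
$v_j^\perp$. Now $V$ is the sum of $\R e$ and the standard representation, so
$\Sigma=m_1ee^\top+m_2(I-ee^\top)$. The projection of $v_0$ onto the span of $k$
of the $v_l$ has squared length $(1+L\tau)^2k/(1+k\tau)$. Using this for
$k=1,|A|,L$, we obtain
\[
|\Pi_Ae|^2=\frac{(|A|-1)(1+L\tau)}{(L-1)(1+|A|\tau)},\qquad
m_1=\Ew\Big[\frac{|A|}L\,\frac{(|A|-1)(1+L\tau)}{(L-1)(1+|A|\tau)}\Big].
\]
As $\tau\downarrow-1/L$, $m_1$ tends to $\Pr(|A|=L)<\alpha$. As $\tau\to\infty$,
it tends to $(L\eta-1)/(L-1)\ge2\eta-1>\alpha$. The trace $m_1+(L-2)m_2$ does not
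depend on $\tau$. By \eqref{trace}, we can thus choose $\tau$, the same for all
$j$, such that $m_1$ is slightly below $\alpha$ and $m_2<\kappa$. Then
$\Sigma+\gamma ee^\top\prec\kappa I$.

In both cases, the first condition in \eqref{frame} holds for the spaces
$F_{A_i}$, $i\in S_j$, once $n$ is large.

\textit{Step 3: the configuration.} Let $r_1,\ldots,r_n>0$ be the lengths of $n$
independent draws from $P_n$, and let $\lambda>0$ be a small measurable function
of them. Put $f_l(w)=\ip{v_l}w-\lambda$. Let $a_A\in\lin(v_l\colon l\in A)$ solve
$\ip{v_l}{a_A}=1$ for $l\in A$. For $j\in A$, the projection of $a_A$ onto
$\R v_j$ is $a_j:=v_j/|v_j|^2$. So $a_A-a_j\in F_A$, and $\rho_A=|a_A-a_j|$ does
not depend on $j\in A$. With independent $\omega_i$, uniform on the unit sphere
of $\{v_l\colon l\in A_i\}^\perp$, set
\[
w_i=\lambda a_{A_i}+\big(r_i^2-\lambda^2\rho_{A_i}^2\big)^{1/2}\omega_i .
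\]
We take $\lambda$ so small that $\sum_i\lambda^2\rho_{A_i}^2/r_i^2\le1/(2d)$. For
$i\in S_j$, we have $w_i\in H_j$ and $|w_i-\lambda a_j|=r_i$.

Independently, draw $Y^\ast$ uniformly among the $(q+1)$-dimensional subspaces of
$v_0^\perp$. Almost surely, no $v_l$ is orthogonal to $Y^\ast$. As $q+1>L$,
condition (i) of Lemma~\ref{LemObs} holds. So does (ii), because
$\sum_lf_l=-L\lambda$ on $Y^\ast$. Draw $R_j$ uniformly among the linear
isometries $v_j^\perp\to\R^d$ which map $Y^\ast\cap v_j^\perp$ onto $Y$, and put
$O_jw=R_j(w-\lambda a_j)$.

If $\alpha=0$, $R_j$ is uniform among all isometries. If $\alpha>0$, then
$R_je\in Y^\perp$. The law of $R_j$ is then invariant on the left under the
orthogonal maps preserving $Y$, and on the right under the isometries of
$v_j^\perp$ fixing $e$. In both cases, $\Theta=R_j|_V$ has the law required in
Lemma~\ref{LemHide}. Given the radii, the vectors $u_i=O_jw_i/r_i$, $i\in S_j$,
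therefore have the law $Q$ of that lemma, with
$b_i=\lambda(a_{A_i}-a_j)/r_i$. As $Q\ll\sigma^{\otimes|S_j|}$ and $|S_j|>d$, the
points $O_jw_i$ affinely span $\R^d$ almost surely. So Lemma~\ref{LemObs}
applies.

\textit{Step 4: conclusion.} Suppose that
$\bar\ve_n^\ast(T_n;P_n)\ge1-\eta+2\ve$ along a subsequence, for equivariant
$T_n$ and some $\ve>0$. An unsafe $z_{S_j}$ forces
$N<n-|S_j|\le(1-\eta+\ve)n$. By \eqref{mcd}, an i.i.d.\ tuple of size $|S_j|$ is
thus unsafe with probability at most $\exp(-2n\ve^2)$. We apply
Lemma~\ref{LemHide} given the radii, and average over them with Jensen's
inequality. Together with Lemma~\ref{LemObs}, this gives
\[
1\le\sum_{j=1}^L\Pr\big((O_jw_i)_{i\in S_j}\text{ is unsafe}\big)
\le L\big(2d^{L^2}\big)^{1/2}\exp(-n\ve^2),
\]
which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemRigid}]
Up to renaming there are finitely many choices of the $S_j$ and $\phi_j$, so we
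fix one. As $s$ is at most the sum of the three intersection sizes, each
$|S_j\cap S_l|$ is at least $9$. In particular, $d\ge9$.

Write $g=(g_1,g_2,g_3)\in\R^{d\times3}$ for the gradients of a triple. The
tensors $e_{\phi_j(i)}\otimes e_j$, $i\in S_j$, are distinct basis vectors of
$\R^\nu\otimes\R^3$. Let $\Rc$ consist of their linear combinations in which, for
each $i$, the coefficients sum to zero over $\{j\colon i\in S_j\}$. Then
$\dim\Rc=s$. For a fixed triple, \eqref{glue} is a system of affine equations in
the centers, of rank
\[
\rho(g)=\dim({\rm id}\otimes g)(\Rc)=s-\dim\big(\Rc\cap(\R^\nu\otimes\ker g)\big).
\]

\textit{A dimension count.} The triples with ${\rm rank}\,g=r$ and
$\rho(g)=\rho$ form a semialgebraic set of dimension at most
$3+r(d+3-r)\le rd+5$. The pairs of such a triple and of centers solving
\eqref{glue} thus form a set of dimension at most $rd+5+\nu d-\rho$. For centers
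outside a null set, its fiber has dimension at most $rd+5-\rho$. Both steps use
the fiber dimension formula for semialgebraic maps, a consequence of Hardt's
theorem \citep[Sec.~9.3]{BCR98}. We exclude these finitely many null sets.

Now assume $\dim W\ge d+1$, and let $r$ be the largest rank of $g$ on $W$. The
triples of rank $r$ are open in $W$, so one of them satisfies
\begin{equation}\label{rho}
\rho(g)\le(r-1)d+4 .
\end{equation}
This excludes $r=0$. It also excludes $r=3$, where $\rho(g)=s$.

\textit{The case $r=2$.} Let $\ker g=\R a$ and
$\mathcal Y=\{y\in\R^\nu\colon y\otimes a\in\Rc\}$, so that
$\rho(g)=s-\dim\mathcal Y$. Each $y\in\mathcal Y$ is supported on $\phi_j(S_j)$
whenever $a_j\ne0$, and satisfies
\begin{equation}\label{pointeq}
\sum_{j\colon i\in S_j}a_j\,y_{\phi_j(i)}=0\qquad\text{for all } i .
\end{equation}
If $a$ has a zero entry, say $a_3=0\ne a_1$, then $y$ is supported on
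$\phi_1(S_1\cap S_2)$, so $\dim\mathcal Y\le d$.

Otherwise, $y$ is supported on the set $\Lambda$ of labels $k$ for which all
three indices $\phi_j^{-1}(k)$ exist and each of them lies in at least two of the
sets. Call $k\in\Lambda$ \textit{plain} if the three indices coincide. Let there
be $n_1$ plain and $n_2$ other labels in $\Lambda$. If $i$ lies in $t_i$ sets,
give each pair $(j,i)$ with $i\in S_j$ the weight $1-1/t_i$. The total weight is
$s$. The three pairs of a plain label weigh $2$, and those of any other label in
$\Lambda$ weigh at least $3/2$. Hence $2n_1+3n_2/2\le s$.

For a label that is not plain, one of its three indices differs from both others.
The label has a nonzero coefficient in equation \eqref{pointeq} for that index.
Each equation involves at most three labels. So we can successively select at
least $n_2/3$ equations, each involving a label in $\Lambda$ that does not occur
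in the earlier ones. These are linearly independent on $\R^\Lambda$, whence
$\dim\mathcal Y\le n_1+2n_2/3\le s/2$.

In either case, $\rho(g)\ge\min\{s-d,s/2\}>d+4$, contradicting \eqref{rho}.

\textit{The case $r=1$.} The gradients of the triples in $W$ form a linear space
of matrices of rank at most one, of dimension at least $d-2>3$. The nonzero
matrices in such a space share their column space or their row space, and the
first alternative allows dimension at most $3$. So there is a fixed $a\ne0$ such
that every triple in $W$ has gradients $(a_1v,a_2v,a_3v)$ for some $v\in\R^d$. If
$a_j=0\ne a_l$, then $\rho(g)\ge|S_j\cap S_l|\ge9$ for $g\neq0$, contradicting
\eqref{rho}. Thus all $a_j$ are nonzero. If now $f_j=0$, then $v=0$, so all three
functions are constant. By \eqref{glue}, they vanish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMix}]
Let $m$ be the minimum in the statement. We may assume $m\ge1$. Then $h=n-m$
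satisfies \eqref{hcond} and $3h-n\ge2d+9$. Fix $\nu\ge n$ and centers in general
position for which Lemma~\ref{LemRigid} holds. Call an $h$-tuple $z_S$
\textit{$\ve$-close} if there are an affine bijection $\Phi$ of $\R^d$ and an
injection $\phi$ such that $|\Phi^{-1}z_i-\mu_{\phi(i)}|<\ve$ for all $i\in S$.
This condition is open and invariant. For an affine function $f$, put
$|f|_S^2=\sum_{i\in S}f(z_i)^2$.

\textit{Claim.} There are $\ve>0$ and $K<\infty$ with the following property. If
three $\ve$-close $h$-subsets $S_1,S_2,S_3$ of a sample have pairwise
intersections of size at most $d$, then $|f|_{S_j}\le K|f|_{S_l}$ for all $f$,
$j$, $l$.

Otherwise there are counterexamples with $\ve\to0$ and $K\to\infty$. Along a
subsequence, the sets, the injections and the pair $(j,l)$ are fixed. The triples
$(f\circ\Phi_1,f\circ\Phi_2,f\circ\Phi_3)$ form a space of dimension $d+1$, and
they satisfy \eqref{glue} with each argument moved by less than $\ve$. Along a
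further subsequence, these spaces converge to a $(d+1)$-dimensional subspace of
$W$. Since any $h$ centers affinely span $\R^d$, each $|f|_{S_k}$ is uniformly
equivalent to the norm of the coefficient vector of $f\circ\Phi_k$. So the limit
space contains a unit vector with $f_l=0$. This contradicts Lemma~\ref{LemRigid}
and proves the claim.

Let $\Ac$ consist of the tuples that are both $\ve$-close and $C$-regular, and
put $K'=\max\{K,C\}^2$. Call two admissible sets \textit{comparable} if
$D_S\le K'D_{S'}$ and $D_{S'}\le K'D_S$. Among any three admissible sets, two are
comparable. Indeed, if two of them share more than $d$ indices, this is
Lemma~\ref{LemEst}(b). If not, it follows from the claim, because the two norms
$\|\cdot\|_S$ are dual to $|\cdot|_S$ on the affine functions of $z$ and of $x$,
respectively.

A maximal family of pairwise incomparable admissible sets hence has at most two
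members. If there are two, they share between $p+1$ and $d$ indices. By (R2) and
Lemma~\ref{LemEst}(b), some $\theta$ has $D_S(\theta)\le C^3$ for the members of
the family. So $D_S(\theta)\le K'C^3$ for all admissible $S$, and
Lemma~\ref{LemEst}(c) applies.

Consider the normal mixture with these centers. With probability at least
$1-n^2/\nu$, the $n$ observations come from different components. For small
$\tau$, and then large $C$, all $h$-subsets are therefore admissible with
probability at least $1-2n^2/\nu$. Letting $\nu\to\infty$ gives the bound. If
$n\ge p+4q+15$, then $(n-p-1)/2\le2(n-d)/3-3$, and \eqref{classical} gives
equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmAll}]
Put $\beta=(n-p-k)/2$ and $m=\beta+\lceil k/4\rceil$. The assumptions and $n>d$
give $q>k\ge3$, $\beta\ge1$ and $\lceil\beta/2\rceil+k\le q$. Choose disjoint
index sets $E_0$, $E$, $B$, $B'$ of sizes $p$, $k$, $\lfloor\beta/2\rfloor$,
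$\lceil\beta/2\rceil$. Split $E$ into $E_1,\ldots,E_4$, each of size at most
$\lceil k/4\rceil$. Extend $E_0\cup E\cup B$ and $E_0\cup E\cup B'$ to two
different $d$-subsets of $\{1,\ldots,n\}$.

Let $z$ vary in a closed ball $U$ on which the $z_i$ and the $x_i$ are in general
position. Countably many such balls cover almost all samples. Let $u$ and $v$ be
the affine functions, given by determinants, which vanish on the two $d$-subsets
of $z$. Their zero sets are different and intersect, so their gradients are
linearly independent. Likewise, let $\varphi\ne0$ be the affine function of $x$
which vanishes at the $x_i$, $i\in E_0$, with $\varphi=1$ if $p=0$. All three
depend smoothly on $z$. On $\R^d\times\R$, with last coordinate $t$, define
\[
f_1=t,\qquad f_2=u-t,\qquad f_3=v-t,\qquad f_4=t-u-v+\lambda\varphi .
\]
For $\lambda=0$, we place $p+k+2\beta=n$ points on the zero sets $H_l$. Each
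observation in $B\cup B'$ is used twice:
\[
\begin{array}{l|l|l}
\text{index}&\text{point}&\text{assigned to}\\
\hline
i\in E_0&(z_i,0)&H_1,H_2,H_3,H_4\\
i\in E_j,\ j\ge1&(z_i,0)&H_l,\ l\ne j\\
i\in B&(z_i,0)&H_1,H_2\\
i\in B&(z_i,v(z_i))&H_3,H_4\\
i\in B'&(z_i,0)&H_1,H_3\\
i\in B'&(z_i,u(z_i))&H_2,H_4
\end{array}
\]
The points assigned to $H_l$ correspond bijectively to the indices in
$J_l=E_0\cup(E\setminus E_l)\cup B\cup B'$. We have $|J_l|\ge n-m$ and $|J_l|>p$.

For small $\lambda$, the points from $E_0$ still lie on all four hyperplanes.
Project each other point orthogonally onto the intersection of the hyperplanes it
is assigned to. Any three of the four gradients are linearly independent, so the
result is smooth in $(z,\lambda)$. Define $\Psi_{l,\lambda}(z)\in(\R^d)^n$ by
replacing each $z_i$, $i\in J_l$, with the first $d$ coordinates of the
corresponding point on $H_l$. As $\lambda\to0$, $\Psi_{l,\lambda}$ tends to the
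identity in $C^1(U)$.

For small $\lambda\ne0$, apply Lemma~\ref{LemObs} with $Y^\ast=Y\times\R$ and
with $O_l$ the projection onto $\R^d$. Condition (i) holds because each $f_l$
involves $t$, and because $q\ge3$ leaves a direction in $Y$ along which $u$ and
$v$ are constant. Condition (ii) holds because $\sum_lf_l=\lambda\varphi$. So one
of the four tuples is unsafe. With $\chi$ the indicator of
$\{N(T,\cdot)\ge m\}$, permutation invariance gives
\[
\prod_{l=1}^4\chi\circ\Psi_{l,\lambda}=0\qquad\text{on } U .
\]
For small $\lambda$, the maps $\Psi_{l,\lambda}$ are injective, with Jacobians
bounded away from zero. Approximating $\chi$ locally in $L_1$ by continuous
functions thus shows that $\chi\circ\Psi_{l,\lambda}\to\chi$ in $L_1(U)$. Hence
$\chi=\chi^4=0$ almost everywhere on $U$, which is the first assertion. For the
second, take $k=3$ or $k=4$ according to the parity of $n-p$.
\end{proof}

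\begin{proof}[Proof of Corollary~\ref{CorMain}]
Part (a) follows from \eqref{classical}, Theorems~\ref{ThmLow} and~\ref{ThmEll},
and the continuity of $b$. By Theorem~\ref{ThmMix}, there are normal mixtures
with
\begin{equation}\label{mixlim}
\liminf_nV_n(P_n)\ge\min\{(1-\alpha)/2,\ 2(1-\kappa)/3\}.
\end{equation}
The minimum equals $(1-\alpha)/2$ iff $\alpha+4\gamma\le1$. If
$\alpha+4\gamma>1$, use Theorem~\ref{ThmAll} with $k=(p+4q-n)/3+O(1)$. This
proves (b). In (c), Lemma~\ref{Lemb}(b) gives $\kappa>1/4$. Hence
\[
b\le1-\sqrt\kappa=\frac{1-\kappa}{1+\sqrt\kappa}<\frac{2(1-\kappa)}3 ,
\]
so both terms of the minimum in \eqref{mixlim} exceed $b$.
\end{proof}

\end{document}
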